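# An Eighth of the Variance: Optimal Noise for SuLQ Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a database of $n$ rows whose administrator answers $T$ adaptively chosen queries, each the sum of a $[0,1]$-valued function over a set of rows. Blum, Dwork, McSherry, and Nissim showed that normal noise of variance about $2T\ln(1/\delta)/\epsilon^2$ keeps an adversary's gain in confidence about any row below $\epsilon$, except with probability $\delta$. The constant 2 is now known to be exact for normal noise.

We show that the right constant is $1/4$. For fixed $\epsilon$, and $\delta$ negligible in $n$, we give an online mechanism that meets the same definition of privacy with mean squared error $(1/4+o(1))\,T\ln(1/\delta)/\epsilon^2$ on every query. With probability close to one, its answers coincide with those of the original primitive run at an eighth of the variance. We also prove that no mechanism has a smaller constant when $1\ll\ln(1/\delta)\ll T\ll n$, even for Boolean queries fixed in advance. The optimal mechanism may take exponential time. A simpler one, which solves one convex program per query, has constant $1/2$.

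## 1. INTRODUCTION

Imagine an administrator who holds sensitive records and has promised each participant a fixed level of privacy. An analyst asks for sums over the records, choosing each question after seeing the previous answer. The administrator adds noise to every answer and closes the database after $T$ questions. How little noise will keep the promise?

Building on work of Dinur, Dwork, and Nissim [6, 10], Blum, Dwork, McSherry, and Nissim [3] gave an answer for rows of any type. Their Sub-Linear Queries (SuLQ) primitive adds independent normal noise of variance $R$. Their main theorem says that $R=2T\ln(1/\delta)/\epsilon^2$ suffices, up to a lower-order correction.

Later work suggests that little can be gained. Steinke and Ullman [21] showed that the order of magnitude is optimal. The privacy of normal noise is known exactly [2, 7], and for fixed $\epsilon$ and $\delta\to0$ exact calibration leaves the constant 2 unchanged. Wei, Bienstock, and Polychroniadou [23] recently proved that, for vector queries of given Euclidean sensitivity and small $\delta$, normal noise is asymptotically optimal among all additive noise distributions as the dimension grows.

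An administrator need not choose the noise blindly, however. Normal noise betrays a row when, over the life of the database, it happens to be strongly correlated with that row's contributions. The administrator can watch these $n$ correlations. When $\delta$ is far below $1/n$, a dangerous correlation is far larger than any seen in an ordinary run, so the administrator can react to it at almost no cost in accuracy. We use this freedom twice.

First, centre the query values in $[-1/2,1/2]$. Changing a row then consists of a deletion and an insertion, each moving an answer by at most $1/2$. We arrange that every transcript is at least nearly as likely as it would be if any one row were left out. Only one of the two moves must then be paid for, which saves a factor of 4 in variance.

Second, we lower the probability of runs in which the noise is correlated with a row that is in use. This can be done at a rate that spends exactly the privacy budget the correlation has not yet consumed. The effect is to square the probability of a breach, which saves another factor of 2.

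The main difficulty is adaptivity. Both ideas are most easily expressed as a reweighting of complete transcripts, but the administrator must answer each query without knowing the next and cannot take an answer back. We realize the reweighting by occasionally halting and reverting to heavier noise. Much of the work goes into making the decision to halt private. A lower bound then shows that there is no third saving.

### 1.1 Additional Related Work

The definition in [3] is a forerunner of differential privacy [8, 9], and our results hold for both notions. Dagan and Kur [5] and Ghazi, Kumar, and Manurangsi [14] obtained the optimal order for the *largest* of the $T$ errors. Liu, Selvi, and Wiesemann [17] study mixtures of normals as additive noise. Lebeda [15] saves a factor approaching 4 when neighboring databases differ by adding or removing a row. That saving does not apply when the value of a row changes, which is the case treated in [3] and here. We know of no earlier mechanism for adaptive queries with leading constant below 2 when $1\ll\ln(1/\delta)\ll T\ll n$.

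Several of our tools are borrowed. Maximizing a discounted likelihood over nearby databases is related to the inverse sensitivity mechanism [1] and to the envelopes that Fitzsimons [13] uses for offline query release. Dominating a maximum of likelihoods by a single distribution is the problem of universal coding [20]; see Mourtada [18] for the normal case. We do it online by following an entropically regularized leader [19]. Retiring rows one at a time recalls the individual filters of Feldman and Zrnic [12], although ours depends on the realized noise. Absorbing an additive privacy error by mixing in a dominating distribution is familiar from purification [16]. The lower bound starts from the correlation attacks of [4] and the duplicated rows of [21]. To reach the exact constant it uses a chain of slowly changing rows.

### 1.2 Paper Outline

Section 2 recalls the definition of privacy. Section 3 states the upper and lower bounds and discusses their scope. Section 4 describes the mechanism, and Section 5 proves that it is private and accurate. Section 6 proves the lower bound.

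## 2. DEFINITIONS

A database is a tuple $d=(d_1,\dots,d_n)$ of elements of an arbitrary domain $D$. A query is a pair $(g:D\to[0,1],\ S\subseteq[n])$, with exact answer $\sum_{i\in S}g(d_i)$. An adversary makes at most $T$ queries, adaptively. The *transcript* consists of its coins and the answers it receives. Logarithms are natural, and $L=\ln(1/\delta)$.

The adversary holds independent prior beliefs about the rows. For a row $i$ and a predicate $f$, let $p_0$ be the prior belief that $f(d_i)=1$, and let $p_T$ be the posterior belief given the transcript and all other rows. Put $\mathrm{conf}(p)=\ln(p/(1-p))$.

**Definition 1** ([3]). *A mechanism is $(\epsilon,\delta,T)$-private if, for all databases, priors, rows, predicates, and adversaries,*
$$\Pr[\mathrm{conf}(p_T)-\mathrm{conf}(p_0)>\epsilon]\le\delta,$$
*where the probability is over the coins of the mechanism and of the adversary.*

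Write $P_d$ for the law of the transcript on $d$, and also for its density.

**Definition 2** ([8, 9]). *A mechanism is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if $P_d(E)\le e^\epsilon P_{d'}(E)+\delta$ for every adversary, every event $E$, and all $d,d'$ differing in one row.*

Equivalently, $P_d\le e^\epsilon P_{d'}$ pointwise, up to a nonnegative error term of integral at most $\delta$. We use three standard facts [11]. DP survives post-processing. Its parameters add under adaptive composition. If $d,d'$ differ in at most $k$ rows, then
$$P_d(E)\le e^{k\epsilon}\big(P_{d'}(E)+k\delta\big).\tag{1}$$

The two definitions are interchangeable for our purposes, by a standard argument. An $(\epsilon,\delta,T)$-private mechanism is $(\epsilon,\delta)$-DP: take a prior supported on the two values of the row. In the other direction, for $0<\beta<\epsilon$,
$$(\epsilon-\beta,\delta')\text{-DP implies }(\epsilon,\delta,T)\text{-privacy with }\delta=\delta'\Big(1+\frac{e^\epsilon}{1-e^{-\beta}}\Big).\tag{2}$$
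Indeed, the change in confidence is $\ln(P_1/P_0)$, where $P_1$ and $P_0$ average the transcript density over the prior conditioned on $f=1$ and on $f=0$. The DP inequality passes to such averages. For $E=\{P_1\ge e^\epsilon P_0\}$ it gives $P_1(E)\le e^{-\beta}P_1(E)+\delta'$ and $P_d(E)\le e^\epsilon P_1(E)+\delta'$, and (2) follows.

## 3. SULQ DATABASES WITH LESS NOISE

Let $\mathcal A(R)$ be the primitive of [3], which adds independent $N(0,R)$ noise to each exact answer. Our main theorem says that $\mathcal A(R)$ is close to a private mechanism well before it is private itself.

**Theorem 1.** *For every $\epsilon>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge3$, $T\ge C$, $0<\delta\le n^{-C}$, and*
$$R\ \ge\ \Big(\frac14+\gamma\Big)\frac{T\ln(1/\delta)}{\epsilon^2}.$$
*Then there is an $(\epsilon,\delta,T)$-private mechanism for databases of $n$ rows over any domain such that, for every database and every adaptive adversary,*

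1. *every answer has mean squared error at most $(1+\gamma)R$, and*
2. *the transcript is within total variation distance $\gamma$ of the transcript of $\mathcal A(R)$.*

*If $R\ge(\frac12+\gamma)T\ln(1/\delta)/\epsilon^2$, the mechanism can be chosen to solve just one convex program in $n$ variables per query.*

The constant $1/4$ cannot be lowered, even by a mechanism that sees all the queries in advance and is accurate only with small constant probability.

**Theorem 2.** *For every $\epsilon>0$ and $\gamma\in(0,1/4)$ there is a constant $C$ with the following property. Let $C\le\ln(1/\delta)\le T/C$ and $n\ge CT$. Let $D=\{0,1\}^T$, and let query $t$ ask for the sum of the $t$th bits. For every $(\epsilon,\delta)$-DP mechanism there is a database on which its answers $a_t$ satisfy*
$$\Pr\Big[\frac1T\sum_{t}\Big(a_t-\sum_i d_{it}\Big)^2\le\Big(\frac14-\gamma\Big)\frac{T\ln(1/\delta)}{\epsilon^2}\Big]\le\gamma.$$

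Thus, for fixed $\epsilon$ and $\ln n\ll\ln(1/\delta)\ll T\ll n$, the least possible worst-case mean squared error under either definition is
$$\Big(\frac14+o(1)\Big)\frac{T\ln(1/\delta)}{\epsilon^2}.$$

### 3.1 Some Remarks on Theorem 1

#### 3.1.1 How Small Must $\delta$ Be?

It is customary to ask that $\delta$ be smaller than every inverse polynomial in $n$ [11]. The hypothesis on $\delta$ then holds for every $\gamma$ once $n$ is large. We claim no improvement for $\delta>n^{-C}$, and in this respect our bound, unlike that of [3], depends on $n$. Our $C$ is very large. The theorem identifies the asymptotic constant and is not a recipe for small instances.

#### 3.1.2 Existing Algorithms Carry Over.

By the second conclusion, any guarantee for an algorithm that uses $\mathcal A(R)$ holds for our mechanism, with failure probability larger by at most $\gamma$. This includes the learning and clustering algorithms of [3]. At a given noise level, they may ask nearly eight times as many queries.

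#### 3.1.3 The Noise Depends on the Data.

There is no conflict with [23], which concerns noise drawn independently of the database. Our noise differs from normal noise only on rare events, but those events depend on the rows, and rare events are what determine $\delta$.

#### 3.1.4 Running Time.

We assume exact real arithmetic and exact optimization. With probability at least $1-\gamma$, the optimal mechanism uses $O(n)$ operations per query. Otherwise it maximizes over exponentially many sets of rows.

## 4. THE MECHANISM

The mechanism has three parts. *Envelope* gives the factor of 4. *Cover* calls Envelope and gains the further factor of 2, but it usually halts early. *Filter* almost always behaves like $\mathcal A(R)$, but its privacy guarantee has a small additive defect. We run Filter with high probability and Cover otherwise, and Cover hides the defect.

### 4.1 Normalization and Constants

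A larger $R$ can be handled by adding independent normal noise, so we take $R$ equal to its lower bound. If query $t$ is $(g_t,S_t)$, put $x_{it}=(g_t(d_i)-\frac12)/\sqrt R$ for $i\in S_t$ and $x_{it}=0$ otherwise. We produce a number $y_t$ and answer $|S_t|/2+\sqrt R\,y_t$. The normalized error is $z_t=y_t-\sum_ix_{it}$. Write $x_i,y,z$ for the corresponding vectors indexed by time, and set
$$c=\frac1{2\sqrt R},\qquad\tau=Tc^2.$$
Then $|x_{it}|\le c$ and $|x_i|^2\le\tau$. Except at the end of Section 5.4, we have $\tau=\epsilon^2/((1+4\gamma)L)$.

In proving DP and accuracy we may fix a deterministic adversary that asks exactly $T$ queries. Then $x_{it}$ is a function of $y_1,\dots,y_{t-1}$. We call such sequences *predictable*.

Our procedures may *halt* before the last query. An outcome is therefore a sequence $y$ of some length $t\le T$. Densities are taken on the disjoint union of the spaces $\mathbb R^t$, and all vectors are truncated to the length of $y$.

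Let $\varphi$ denote the standard normal density in any dimension. We have
$$\ln\frac{\varphi(z)}{\varphi(z+v)}=\langle z,v\rangle+\frac{|v|^2}2.\tag{3}$$
Consequently, if $|v|^2\le\tau'$ and $\langle z,v\rangle\ge a>0$, then
$$\varphi(z)\le e^{-a^2/(2\tau')}\,\varphi\big(z-(a/\tau')v\big).\tag{4}$$
A predictable shift of $\varphi$ integrates to one. So for standard normal $Z$ and predictable $v$ with $|v|^2\le\tau'$,
$$\Pr[\langle Z,v\rangle\ge a]\le e^{-a^2/(2\tau')}.\tag{5}$$

Choose $0<\beta<\min(1,\epsilon/10)$ such that $(\epsilon-10\beta)^2\ge\frac{1+2\gamma}{1+4\gamma}\epsilon^2$. Define, in order,
$$b=\epsilon-6\beta,\quad m=\Big\lceil\frac{32\epsilon^2}{\beta^2}\Big\rceil,\quad p=\frac{\gamma}{2m+4},\quad\alpha=\frac\beta4,\quad k_0=\Big\lceil\frac{6m}{p\beta\alpha^m}\Big\rceil,\quad\eta=\frac1{3mk_0}.$$
These depend only on $\epsilon$ and $\gamma$. They satisfy $\eta\le1/6$, $(3m+4)\eta\le\beta/2$, and
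$$e^{-m\beta^2/(16\tau)}\le\delta^2.\tag{6}$$

The constant $C$ is chosen last. Since $\tau\ln n\le\epsilon^2/C$, we may assume that $\tau\ln n$ is smaller than any given positive function of the constants above. In Sections 4 and 5, $o(\cdot)$ refers to $C\to\infty$, uniformly in $n,T,\delta$, the databases, and the adversary.

Finally, divide the $T$ queries into $m$ consecutive nonempty *epochs* of at most $2T/m$ queries each.

### 4.2 The Envelope

Envelope answers a run of $T'\le T$ consecutive queries. In this subsection all vectors are restricted to that run.

For $u\in[0,1]^n$ let $z^u=z+\sum_iu_ix_i$. This is the noise that would explain the answers if a fraction $u_i$ of each row $i$ had been left out. For a set $U\subseteq[n]$, we write $z^U$ when $u$ is the indicator of $U$. Put $\kappa=\eta/\ln n$ and
$$r(u)=\kappa\sum_i\Big(u_i\ln(nu_i)-u_i+\frac1n\Big).$$
Each summand is nonnegative and vanishes at $u_i=1/n$. For integers $k\ge1$ define
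$$A_k(y)=\max\Big\{e^{-r(u)}\varphi(z^u):u\in[0,1]^n,\ \sum_iu_i\le k\Big\},\qquad\nu_k=\frac{kc^2}\kappa,\qquad q_k=\frac1{1+\nu_k/\eta}.$$
Computing $A_k$ is a convex program, and $A_k=1$ on the empty sequence.

> **Envelope**
>
> 1. Draw $k\ge1$ with probability $\pi_k=(1-e^{-\eta})e^{-\eta(k-1)}$.
> 2. For $t=1,\dots,T'$:
>
>    (a) Let $u^*$ attain $A_k(y_1,\dots,y_{t-1})$. Draw $y_t$ from the normal density $\phi_t$ with mean $\sum_i(1-u_i^*)x_{it}$ and variance $1+\nu_k$.
>
>    (b) Release $y_t$ with probability $\dfrac{q_k\,A_k(y_1,\dots,y_t)}{\phi_t(y_t)\,A_k(y_1,\dots,y_{t-1})}$. Otherwise halt without releasing it.

**Lemma 3.** *Suppose $T'c^2\le\tau'$ and $\tau'\ln n\le\eta^4$. Then Envelope is well defined, and the following hold.*

*(a) On outcomes of full length, its density $K$ satisfies*
$$K(y)\ge(1-3\eta)\max_{U\subseteq[n]}e^{-3\eta|U|}\varphi(z^U).$$

*(b) For every $a>0$, it is $(a+4\eta,\ 2e^{-a^2/(2\tau')})$-DP.*

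*(c) For every $t$, $\mathbb E[z_t^2\,;\,y_t\text{ is released}]\le1+10\eta^2$.*

### 4.3 The Cover

A *pattern* of length $j$ is a sequence $U=(U_1,\dots,U_j)$ of sets of rows, where $U_l$ lists the rows left out in epoch $l$. Put $|U|=\sum_l|U_l|$.

Let $y$ consist of $j$ complete epochs. Let $x_i^U$ be $x_i$ with its entries set to zero in the epochs where $i$ is left out, and let $z^U=y-\sum_ix_i^U$. The *score* $s_i^U(l)$ is the inner product of $x_i^U$ and $z^U$ over the first $l$ epochs. Define
$$M(U)=\max_{i\in[n],\ 0\le l\le j}s_i^U(l),\qquad\psi(s)=\frac1\tau\int_{4\beta}^{\max(s,4\beta)}(b-w)_+\,dw,$$
$$F_j(y)=\max_U\ e^{-3\eta|U|}\,e^{-\psi(M(U))}\,\varphi(z^U),\qquad F_0=1.$$
The penalty $\psi$ is nondecreasing. It vanishes for $s\le4\beta$ and equals $(b-4\beta)^2/(2\tau)$ for $s\ge b$. Its essential property is
$$\psi(s+\tau)-\psi(s)\le(b-s)_+.\tag{7}$$

> **Cover**
>
> For $j=1,\dots,m$:
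>
> 1. Answer epoch $j$ with a fresh run of Envelope. If it halts, halt.
> 2. If $j<m$, let $K_j$ be the density of that run at its outcome. Continue with probability $\alpha F_j/(F_{j-1}K_j)$, and otherwise halt.

Extending a pattern cannot decrease $M$. Lemma 3(a) therefore gives $F_j\le2F_{j-1}K_j$, so the probability in step 2 is at most $\beta/2$.

**Lemma 4.** *Cover is $(b+3\beta,\ o(\delta))$-DP. At every outcome $y$ consisting of $j\ge1$ complete epochs, its density $P^{\mathrm{cov}}$ is at least $\alpha^mF_j(y)$.*

### 4.4 The Filter

Let $s_i(l)$, without a superscript, be the inner product of $x_i$ with the actual error $z$ over the first $l$ epochs. Put $H_i(j)=\max_{0\le l<j}|s_i(l)|$.

> **Filter**
>
> 1. Draw $\theta$ uniformly from $[\beta,2\beta]$ and, independently, $k$ uniformly from $\{1,\dots,k_0\}$.
> 2. For $j=1,\dots,m$:
>
>    (a) Let $U_j=\{i:H_i(j)>\theta\}$. If $|U_j|>k$, halt.
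>
>    (b) Answer each query $t$ of epoch $j$ with $y_t=\sum_{i\notin U_j}x_{it}+N(0,1)$.

**Lemma 5.** *Let $d,d'$ differ in one row. Outside a set of outcomes of $P^{\mathrm{fil}}_d$-probability $o(\delta)$, the densities of Filter satisfy*
$$P_d^{\mathrm{fil}}\le e^{7\beta}P_{d'}^{\mathrm{fil}}+p\beta\,P_d^{\mathrm{cov}}.$$

### 4.5 The Complete Mechanism

> **Database Algorithm $\mathcal B(R)$**
>
> 1. With probability $1-p$ run Filter. Otherwise run Cover.
> 2. If the chosen procedure halts, answer each remaining query with $y_t=\sum_ix_{it}+N(0,m)$.

The choice in step 1 is kept secret, as are all other internal coins.

## 5. PROOF OF PRIVACY THEOREM

We prove the three lemmas and then combine them. Throughout, $d$ and $d'$ differ in row 1. Quantities such as $A_k'$, $F_j'$, and $x_1'$ are computed from $d'$ at the same outcome $y$, and hence with the same queries.

### 5.1 Leaving Out a Row Online

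We prove Lemma 3.

*One step.* On the feasible set for $A_k$, the Hessian of $r$ in direction $w$ is $\kappa\sum_iw_i^2/u_i\ge(\kappa/k)\|w\|_1^2$, by Cauchy–Schwarz. The function $\ln\varphi(z^u)$ is concave in $u$. So after $t-1$ answers, the logarithm of the objective at any feasible $u$ falls short of its maximum by at least
$$\frac\kappa{2k}\|u-u^*\|_1^2\ \ge\ \frac{\Delta^2}{2\nu_k},\qquad\text{where }\Delta=\sum_i(u_i-u_i^*)x_{it}.$$
Let $\zeta=y_t-\sum_i(1-u_i^*)x_{it}$. The minimum of $(\zeta+\Delta)^2+\Delta^2/\nu_k$ over $\Delta$ is $\zeta^2/(1+\nu_k)$. This gives the upper bound below, and taking $u=u^*$ gives the lower bound:
$$\varphi(\zeta)\ \le\ \frac{A_k(y_1,\dots,y_t)}{A_k(y_1,\dots,y_{t-1})}\ \le\ \sqrt{1+\nu_k}\;\phi_t(y_t).\tag{8}$$
Since $q_k\sqrt{1+\nu_k}\le1$, step 2(b) specifies a valid probability.

The middle term of (8) integrates over $y_t$ to a number in $[1,1+\nu_k/2]$, and $q_k\nu_k=\eta(1-q_k)$. Hence the joint density of $k$ and an outcome $y$ of length $t$ is
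$$\pi_k\,q_k^t\,A_k(y)\,h_k(y),\tag{9}$$
where $h_k=1$ if $t=T'$, and otherwise the halting probability $h_k$ satisfies
$$(1-\eta/2)(1-q_k)\le h_k(y)\le1-q_k.\tag{10}$$
Thus the halting probability is nearly independent of the data.

We have $T'c^2/(\kappa\eta)\le\eta^2$. For $t\le T'$ it follows that
$$q_k^t\ge e^{-k\eta^2},\qquad(q_k/q_{k+1})^t\le e^{\eta^2}.\tag{11}$$
Also $\mathbb Ek\le2/\eta$ and $\mathbb Ek^2\le8/\eta^2$.

*Part (a).* If $|U|=l$, the indicator of $U$ is feasible for every $k>l$, and $r$ is at most $\eta(l+1)$ there. Moreover
$$\sum_{k>l}\pi_ke^{-k\eta^2}=e^{-(\eta+\eta^2)l}\,\mathbb Ee^{-k\eta^2}\ge e^{-2\eta l}(1-2\eta).$$
Summing (9) over $k>l$ gives $K(y)\ge e^{-\eta}(1-2\eta)e^{-3\eta l}\varphi(z^U)$, which implies (a).

Nothing so far changes if $z$ is replaced by $z-v$ for a predictable $v$, with $v_t$ added to the mean in step 2(a). We call the result *Envelope shifted by $v$*. It satisfies (9), (10), and part (a), with $z-v$ in place of $z$.

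*Part (b).* We compare $(k,y)$ under $d$ with $(k+1,y)$ under $d'$. Let $u$ attain $A_k(y)$, and call $(k,y)$ *bad* if $\langle z^u,x_1\rangle>a$.

Suppose $(k,y)$ is not bad. Change $u_1$ to 1. The new vector is feasible for $k+1$, and $r$ grows by at most $\kappa\ln n=\eta$. Row 1 is now left out entirely, so the corresponding noise vector under $d'$ is $z^u+(1-u_1)x_1$. By (3),
$$A_k(y)\le e^{a+\tau'/2+\eta}A'_{k+1}(y).$$
We have $\pi_k=e^\eta\pi_{k+1}$. Since $1-q_k$ increases with $k$, (10) gives $h_k\le e^\eta h'_{k+1}$. Together with (11), these bounds show that (9) is at most $e^{a+4\eta}$ times its counterpart for $(k+1,y)$ under $d'$.

Suppose $(k,y)$ is bad. By (4) and (10), the density (9) is at most $2e^{-a^2/(2\tau')}$ times the joint density of $(k,y)$ for Envelope shifted by $(a/\tau')x_1$. The bad pairs therefore have total mass at most $2e^{-a^2/(2\tau')}$. Summing over $k$ proves (b).

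*Part (c).* Given $k$ and the past, the proposed $z_t$ has variance $1+\nu_k$ and mean at most $kc$ in absolute value. Its second moment, averaged over $k$, is at most $1+\mathbb E\nu_k+c^2\,\mathbb Ek^2\le1+2\eta^2+8\eta^2$. □

### 5.2 Squaring the Probability of a Breach

We prove Lemma 4. The first step is to show that, for every $j\le m$,
$$F_j\le e^{b+3m\eta+\tau/2}F_j'+E_j,\qquad\text{with }E_j\ge0\text{ and }\int E_j\le4^m\delta^{1+2\gamma}.\tag{12}$$
Fix $y$. Let $U$ attain $F_j(y)$, and put $v=x_1^U$ and $s=\langle z^U,v\rangle$. Note that $s\le M(U)$.

*Case $s\le b$.* Add row 1 to every set of $U$, and evaluate the new pattern under $d'$. Its size has grown by at most $m$, and its noise vector is $z^U+v$. The scores of row 1 are zero, and every other score has changed by at most $\tau$. By (3) and (7),
$$\ln\frac{F_j(y)}{F_j'(y)}\le3m\eta+s+\frac\tau2+(b-M(U))_+\le3m\eta+\frac\tau2+b.$$

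*Case $s>b$.* Now $M(U)>b$, so the full penalty applies. By (4),
$$e^{-\psi(M(U))}\varphi(z^U)\le\exp\Big(-\frac{(b-4\beta)^2+b^2}{2\tau}\Big)\,\varphi\big(z^U-(b/\tau)v\big).$$
The exponential factor is at most $e^{-(\epsilon-10\beta)^2/\tau}\le\delta^{1+2\gamma}$.

For $I\subseteq[j]$, let $v_I$ be $x_1$ restricted to the epochs in $I$. Each $v_I$ is predictable, and $v$ is one of them. So in this case $F_j(y)$ is at most
$$E_j(y):=\delta^{1+2\gamma}\sum_{I\subseteq[j]}\ \max_Ue^{-3\eta|U|}\varphi\big(z^U-(b/\tau)v_I\big).$$
For fixed $I$, the maximum is a product over the epochs. By Lemma 3(a), each factor is at most twice the density of a shifted Envelope, given the earlier epochs. Integrating from the last epoch to the first bounds the integral of the maximum by $2^j$. There are $2^j$ sets $I$, which proves (12).

Now consider Cover. By induction, the density of entering epoch $j$ with history $y^-$ is $\alpha^{j-1}F_{j-1}(y^-)$. Record the last epoch $j$ that is entered, the history $y^-$, and the outcome $y^+$ of Envelope in that epoch. This triple determines the outcome of Cover. Its density is
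$$\alpha^{j-1}F_{j-1}(y^-)\,K(y^+\mid y^-)\,\chi,\qquad1-\beta/2\le\chi\le1.\tag{13}$$
Here $\chi$ is the probability of halting in step 2 if that step is carried out, and $\chi=1$ otherwise.

Apply Lemma 3(b) with $a=\beta$ and $\tau'=2\tau/m$. By (6), for each $y^-$ we have $K\le e^{\beta+4\eta}K'$, up to an error of integral at most $2\delta^2$. Also $\chi\le e^\beta\chi'$. Substitute (12) into (13), and then these two bounds. The multiplicative factor has logarithm at most
$$b+2\beta+(3m+4)\eta+\tau/2\le b+3\beta.$$
Since $\int\alpha^{j-1}F'_{j-1}\le1$, the errors have total integral at most $m(4^m\delta^{1+2\gamma}+2e^\epsilon\delta^2)=o(\delta)$. This proves privacy.

Finally, let $y$ consist of $j$ complete epochs. By (13) and $F_j\le2F_{j-1}K_j$, we have $P^{\mathrm{cov}}(y)\ge\alpha^{j-1}F_j(y)/4\ge\alpha^mF_j(y)$. □

### 5.3 Hiding the Filter

We prove Lemma 5. Call an outcome *regular* if, in each of its epochs, the inner product of $z$ with each of $x_1,\dots,x_n,x_1'$ is at most $\beta$ in absolute value.

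When Filter runs on $d$, each such inner product is a predictable combination of the normal noises, with coefficients of squared length at most $2\tau/m$, plus a bias of absolute value at most $k_0\tau\le\beta/2$. By (5) and (6), irregular outcomes have probability at most $2m(n+1)\delta^2=o(\delta)$.

Fix a regular outcome $y$ consisting of $j$ epochs. We have $j\ge1$, because $U_1$ is empty. The sets $U_l$, for $l\le\min(j+1,m)$, increase with $l$ and are determined by $y$ and $\theta$. Call $(\theta,k)$ *consistent* if $|U_j|\le k$ and either $j=m$ or $|U_{j+1}|>k$. With $U=(U_1,\dots,U_j)$,
$$P_d^{\mathrm{fil}}(y)=\mathbb E_{\theta,k}\big[\varphi(z^U)\,\mathbf 1\{(\theta,k)\text{ is consistent}\}\big].\tag{14}$$

*Scores are small.* Row $i$ is used in an initial segment of the epochs. If it is used in epoch $l$, then $|s_i(l-1)|\le2\beta$, and regularity gives $|s_i(l)|\le3\beta$. For a consistent pair, $z^U$ and $z$ differ by at most $k_0c$ in each coordinate. Therefore
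$$|s_i^U(l)|\le3\beta+k_0\tau\le4\beta\qquad\text{for all }i\text{ and all }l\le j.\tag{15}$$
In particular $\psi(M(U))=0$. Since $3\eta|U|\le1$, Lemma 4 gives
$$\varphi(z^U)\le eF_j(y)\le e\,\alpha^{-m}P_d^{\mathrm{cov}}(y).\tag{16}$$

*Most pairs act alike on $d$ and $d'$.* We have $z'=z+x_1-x_1'$, so $|H_i(l)-H_i'(l)|\le2\tau$ for $i\ge2$. Let $V_l=U_l\setminus\{1\}$. Call $(\theta,k)$ *exceptional* if, for some $l\le\min(j+1,m)$, one of the following holds:

- $\theta$ is within $2\tau$ of one of the $k_0+1$ largest of $H_2(l),\dots,H_n(l)$ (of any of them, if there are fewer);
- $k=|V_l|$.

With $y$ fixed, the exceptional pairs have probability at most
$$\frac{4\tau m(k_0+1)}\beta+\frac m{k_0}\le\frac{2m}{k_0}.$$
By (16) and the choice of $k_0$, they contribute at most $p\beta P_d^{\mathrm{cov}}(y)$ to (14).

Consider a consistent pair that is not exceptional. Because the first condition fails, for each $l$ either $V_l=V_l'$, or both sets have more than $k_0$ elements. Because the second fails, row 1 never affects the test $|U_l|>k$ under either database. So the pair is also consistent under $d'$, and $V_l=V_l'$ for $l\le j$.

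The two patterns therefore differ only in row 1, and they give the same noise vector once row 1 is left out entirely. Let $s$ and $s'$ be the final scores of row 1 in the two patterns. Applying (3) to each, the logarithm of the ratio of the two integrands in (14) is at most $|s|+|s'|+\tau/2$.

By (15), $|s|\le3\beta+k_0\tau$. In each epoch, the inner product of $x_1'$ with $z'$ is at most $\beta+2\tau$ in absolute value, so the same argument gives $|s'|\le3\beta+(k_0+2)\tau$. The logarithm is thus at most $6\beta+(2k_0+3)\tau\le7\beta$. These pairs contribute at most $e^{7\beta}P_{d'}^{\mathrm{fil}}(y)$ to (14). □

### 5.4 Completing the Proof of Theorem 1

*Privacy.* Let $P_d=(1-p)P_d^{\mathrm{fil}}+pP_d^{\mathrm{cov}}$ be the density of the outcome of step 1 of $\mathcal B(R)$. By Lemmas 5 and 4, up to errors of integral $o(\delta)$,
$$P_d\le(1-p)e^{7\beta}P_{d'}^{\mathrm{fil}}+p(1+\beta)P_d^{\mathrm{cov}}\le e^{b+4\beta}P_{d'}.$$

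In step 2, after scaling the noise to unit variance, the two databases differ by a predictable shift of squared length at most $4\tau/m$. For large $C$ we have $\beta-2\tau/m\ge\beta/\sqrt2$. So (3), (5), and (6) show that step 2 is $(\beta,\delta^2)$-DP, whatever the outcome of step 1.

Since $b+5\beta=\epsilon-\beta$, the whole mechanism is $(\epsilon-\beta,\ o(\delta))$-DP. By (2), it is $(\epsilon,\delta,T)$-private when $C$ is large.

*Accuracy.* Run Filter and $\mathcal A(R)$ with the same normal noises. They agree, and Filter does not halt, unless some $|s_i(l)|$ exceeds $\beta$ in the run of $\mathcal A(R)$. By (5), this has probability at most $2nm\,e^{-\beta^2/(2\tau)}=o(1)$. The total variation distance is therefore at most $p+o(1)\le\gamma$, and step 2 is reached with probability at most $p+o(1)$.

Answers released by Filter contribute at most $1+k_0^2c^2=1+o(1)$ to $\mathbb Ez_t^2$. Answers released by Cover contribute at most $2p$, by Lemma 3(c). Step 2 contributes at most $m(p+o(1))$. The sum is $1+\gamma/2+o(1)\le1+\gamma$.

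*The simpler mechanism.* Let $R=(\frac12+\gamma)TL/\epsilon^2$, so that $\tau=\epsilon^2/((2+4\gamma)L)$. Replace step 1 by a single run of Envelope on all $T$ queries, and apply Lemma 3 with $\tau'=\tau$ and $a=b$. We have
$$\frac{b^2}{2\tau}\ge\frac{(1+2\gamma)^2}{1+4\gamma}\,L,$$
and the coefficient of $L$ exceeds 1. So the run is $(b+4\eta,\ o(\delta))$-DP, and privacy follows as before.

By Lemma 3(a) with $U=\emptyset$, both the halting probability and the distance from $\mathcal A(R)$ are at most $3\eta\le\gamma$. By Lemma 3(c), $\mathbb Ez_t^2\le1+10\eta^2+3\eta m\le1+\gamma$. The convex program solved in step 2(b) of Envelope supplies $u^*$ for the next query. □

## 6. PROOF OF THE LOWER BOUND

The usual argument erases many copies of one row and applies (1), which becomes vacuous after about $L/\epsilon$ erasures. We instead erase a chain of similar rows, one block at a time. Each erasure exposes fresh randomness. A test of that randomness lowers the probability in question by more than the erasure raised it, so the argument can continue.

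### 6.1 A Chain of Rows

Suppose Theorem 2 fails for some $\epsilon$ and $\gamma$. Then there is a sequence of counterexamples along which $L$, $T/L$, and $n/T$ tend to infinity. Asymptotic notation now refers to this sequence.

Recode bits as $\pm1$, which doubles all errors. Let $a\in\mathbb R^T$ be the recoded answers, let $z$ be their error, and put $\sigma^2=(1-4\gamma)TL/\epsilon^2$. On every database,
$$\Pr\big[\,|z|^2\le T\sigma^2\,\big]>\gamma.\tag{17}$$
Fix an integer $N\ge2$ such that $\rho=1-1/N$ satisfies $\rho^6>1-4\gamma$. Set
$$J=N^2+1,\qquad B=\Big\lfloor\frac{\rho L}{N\epsilon}\Big\rfloor,\qquad B_1=NB,\qquad B_2=\dots=B_J=B.$$
Then $B=\Theta(L)$ and $B/\sigma\to0$.

A *chain* is generated as follows. Choose $v_{J+1}$ uniformly from $\{\pm1\}^T$. For $j=J,\dots,1$, obtain $v_j$ from $v_{j+1}$ by flipping each coordinate independently with probability $(1-\rho)/2$. For $j\le J$, block $j$ of the chain consists of $B_j$ copies of $v_j$.

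The database consists of $G=\lfloor n/((N^2+N)B)\rfloor$ independent chains, padded with copies of a fixed row. Note that $GL/T\to\infty$.

Choose one of the chains uniformly at random, and for that chain put
$$\Sigma=\sum_{j\le J}B_jv_j,\qquad\xi_j=v_j-\rho v_{j+1}.$$
Given $v_{j+1},\dots,v_{J+1}$, the coordinates of $\xi_j$ are independent and centred, have variance $1-\rho^2$, and are bounded by 2. Also, $\mathbb E\langle v_i,\xi_j\rangle$ equals $T(1-\rho^2)\rho^{j-i}$ for $i\le j$ and zero for $i>j$. The block sizes were chosen so that $\sum_{i\le j}B_i\rho^{j-i}=NB$ for all $j$. Hence
$$\mathbb E\langle\Sigma,\xi_j\rangle=\Lambda,\qquad\text{where }\Lambda=(1-\rho^2)NBT.$$

Let $y$ be $a$ minus the sum of all rows outside the chosen chain. An overbar denotes clipping each coordinate to $[-W,W]$, where $W=\sigma\sqrt{\sigma/B}$. Define the events
$$E_0=\{|\bar y|^2\le T\sigma^2/\rho\},\qquad E_j=\{\langle\bar y,\xi_j\rangle\ge\rho\Lambda\}\quad(1\le j\le J).$$

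In *experiment $j$*, the first $j$ blocks of the chosen chain are overwritten by the fixed row before the mechanism is run. Let $p_j$ be the probability of $E_0\cap E_{j+1}\cap\dots\cap E_J$ in experiment $j$. We show that $p_0$ is bounded away from zero and also tends to zero.

### 6.2 Accuracy Makes $p_0$ Large

In experiment 0 we have $y=z+\Sigma$, and every coordinate of $\Sigma$ is $O(B)=o(\sigma)$. Suppose $|z|^2\le T\sigma^2$. Then $E_0$ holds far enough along the sequence.

At most $4T\sigma^2/W^2=o(T)$ coordinates have $|z_t|>W/2$. The vector $\bar y-\bar z-\Sigma$ has entries $O(B)$ on these coordinates and vanishes on the others. Thus
$$\langle\bar y,\xi_j\rangle=\langle\Sigma,\xi_j\rangle+\langle\bar z,\xi_j\rangle+o(BT).\tag{18}$$
The first term is a sum of $T$ independent terms of size $O(B)$. By Chebyshev's inequality, it is $\Lambda+o(BT)$ outside an event of probability $o(1)$.

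For the second term we use a standard fact [22, Theorem 4.4.5]: a $G\times T$ matrix of independent uniform signs has operator norm $O(\sqrt G+\sqrt T)$ with probability at least $1-2e^{-T}$. For each $j\le J+1$, apply it to the matrix whose rows are the vectors $v_j$ of all $G$ chains. The vector $\bar z$ does not depend on which chain is chosen. So when the norm bounds hold, the average of $\langle\bar z,v_j\rangle^2$ over that choice is
$$O\Big(T\sigma^2\,\frac{G+T}G\Big)=(BT)^2\cdot O\Big(\frac1L+\frac T{GL}\Big)=o\big((BT)^2\big).$$
By Markov's inequality, the second term of (18) is $o(BT)$ outside an event of probability $o(1)$.

Since $J$ is constant and $\Lambda=\Theta(BT)$, (17) gives $p_0\ge\gamma-o(1)$.

### 6.3 Privacy Makes $p_0$ Small

In experiment $j\ge1$, condition on the choice of chain, the other chains, $v_{j+1},\dots,v_{J+1}$, and the answers. This determines $\bar y$ and the events $E_0,E_{j+1},\dots,E_J$. The mechanism has not seen $v_1,\dots,v_j$, so $\xi_j$ retains the conditional law described in Section 6.1.

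On $E_0$, Bernstein's inequality bounds the conditional probability of $E_j$ by $e^{-\lambda}$, where
$$\lambda=\frac{\rho^2\Lambda^2}{2(1-\rho^2)T\sigma^2/\rho+4W\rho\Lambda/3}.$$
The second term of the denominator is negligible, because $WB/\sigma^2\to0$. Using $(1-\rho^2)N/2\ge\rho$ and $\epsilon NB=(\rho-o(1))L$, we get
$$\lambda\ \ge\ (1-o(1))\frac{\rho^4NB^2T}{\sigma^2}\ =\ (1-o(1))\frac{\rho^5}{1-4\gamma}\,\epsilon B.$$
By the choice of $N$, eventually $\lambda\ge\epsilon B/\rho\ge(1+1/N)\epsilon B$.

The databases in experiments $j-1$ and $j$ differ in at most $B_j$ rows. Fix all the chains and the choice among them, apply (1) to the event $E_0\cap E_j\cap\dots\cap E_J$, and average. This gives
$$p_{j-1}\le e^{\epsilon B_j}\big(e^{-(1+1/N)\epsilon B}p_j+B_j\delta\big).$$
For $j\ge2$ this reads $p_{j-1}\le e^{-\epsilon B/N}p_j+Be^{\epsilon B}\delta$. Iterating $N^2$ times from $p_J\le1$ yields
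$$p_1\le e^{-\epsilon NB}+N^2Be^{\epsilon B}\delta.$$
The case $j=1$ now gives
$$p_0\le e^{-\epsilon B}+(N^2+N)B\,e^{\epsilon NB}\delta\le e^{-\epsilon B}+O(L)\,e^{-L/N}\to0.$$
This contradicts Section 6.2 and proves Theorem 2. □

We do not know whether the constant $1/4$ can be attained in polynomial time, or how much of the saving survives at the values of $n$ and $\delta$ used in practice.
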